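# How Many Missing Answers Can Be Tolerated Without Extra Terms?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotone DNF formulas are the standard example of a class that remains learnable when the membership oracle leaves most queries unanswered. We ask what remains of this robustness if the hypotheses must obey the same bound on the number of terms as the target. For formulas over $n$ variables whose terms omit at most $k$ variables, with $k\ge3$ fixed, we locate the critical fraction of missing answers at $\Theta(1/\sqrt n)$. Below $\varepsilon_k/\sqrt n$, a local search algorithm learns the class in polynomial time with high probability. Above $1200/\sqrt n$, learning is as hard as approximating worst-case lattice problems within polynomial factors. It is NP-hard if the counterexamples may depend on all blind spots of the oracle. Both hardness results carry over to the class of all monotone DNF formulas.

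## 1 Introduction

Angluin and Slonim [4] proposed to study exact learning with a *$p$-fallible* membership oracle. Such an oracle withholds the label of each point with probability $p$, and it never changes its mind. Simon [14] observed that a class for which membership queries are essential must undergo a phase transition as $p$ grows. He constructed artificial classes whose transition occurs near $p=0$, and he asked for natural ones. His example of the opposite extreme is the following.

*Example 1.* Let $\mathrm{MDNF}_{m,n}$ be the class of monotone DNF formulas with at most $m$ terms over $n$ variables. Angluin's algorithm [3] learns it for $p=0$. The algorithm of [4] copes with every constant $p<1$, and that of Bshouty and Eiron [5] even with $p=1-1/\mathrm{poly}(m,n)$. Simon [14] needs only $O(mn)$ queries for each constant $p<(\sqrt5-1)/2$.

The model of [14] demands that all hypotheses belong to the class being learned, and the lower bounds of that paper depend on this demand. Angluin's algorithm meets it. The three fault-tolerant algorithms of Example 1 do not, because they may use more than $m$ terms. We therefore ask how many missing answers a learner can tolerate if it is confined to $m$ terms.

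Under a standard assumption, the answer is only a vanishing fraction. Monotone DNF thus turns out to be a natural class of high vulnerability, although for computational reasons.

In Section 3, we consider formulas whose terms omit at most $k$ variables. We present a learner that uses at most $m$ terms and tolerates $p=\varepsilon_k/\sqrt n$. For comparison, the exhaustive search simulation of [14], applied to Angluin's algorithm, tolerates $p=O(\log(mn)/(mn))$.

In Section 4, we show that $p=1200/\sqrt n$ cannot be tolerated, already for $k=3$, unless lattice problems are easy in the worst case. For larger $k$, not even $m^{1-\eta}$ additional terms help. Against an adversary who knows all blind spots in advance, we obtain NP-hardness.

The exponent $1/2$ has a simple explanation. A formula can be turned into another one of the same size by exchanging terms along an alternating path. Two steps along such a path offer about $n$ choices, and they escape the membership oracle with probability $p^2$. Long invisible exchanges appear when $np^2$ exceeds a constant.

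The closest earlier hardness result that we know is due to Pitt and Valiant [13]. It concerns monotone DNF with a bounded number of terms and no membership queries, that is, $p=1$. Proper learning with membership queries is hard for general DNF [7] and for decision trees [11], but there the hardness is present at $p=0$.

We borrow several techniques. Sviridenko and Ward [15] and Cygan [6] used color coding [2] to find local improvements of logarithmic size. Reductions that switch between two triangle tilings go back at least to Holyer [9]. The second moment method for planted structures is standard in random graph theory [10]. So is, in lattice cryptography, the use of two indistinguishable preimages to obtain a collision of Ajtai's function [1].

## 2 The Learning Model

We identify a point of $\{0,1\}^n$ with the set of its zero coordinates, and we call the elements of $[n]$ *vertices*. The positive points of a monotone function then form a *complex*, that is, a family closed under taking subsets. Its members are called *faces*. Its maximal members are called *facets*, and they correspond to the terms of the minimal monotone DNF.

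Thus $\mathrm{MDNF}_{m,n}$ consists of the complexes with at most $m$ facets. Let $\mathrm{MDNF}^k_{m,n}$ be the subclass in which all faces have size at most $k$.

After the target is fixed, a family $B$ of *blind spots* is drawn. It contains each subset of $[n]$ independently with probability $p=p(n)$, a rational number computable in polynomial time. The learner knows $n$ and $m$, may be randomized, and has two types of queries.

**Incomplete Membership Queries (IMQs).** The learner names a set and receives its label, unless the set is blind.

**Equivalence Queries (EQs).** The learner lists the facets of a hypothesis from $\mathrm{MDNF}_{m,n}$. It receives either YES or a counterexample chosen by an adversary.

An *on-line* adversary, as in [4, 14], knows only the part of $B$ that has been queried. An *off-line* adversary knows all of $B$.

**Definition 1.** *A learner* tolerates $p$ *if, for every target and every adversary, it receives YES within a fixed polynomial number of steps (in $n$ and $m$) with probability at least $9/10$.*

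By Markov's inequality, our hardness results also exclude expected polynomial time. For our algorithm we claim polynomial time with high probability only.

Logarithms are binary. In estimates we assume that $n$ is sufficiently large.

## 3 Coping with Missing Answers by Local Search

Fix $k$, and let $K\in\mathrm{MDNF}^k_{m,n}$ be the target. A set is *known* if an IMQ or a counterexample has revealed its label. Let $Y$ be the family of maximal known faces.

A set is *admissible* if it has size at most $k$ and contains no known non-face. In particular, all faces of $K$ are admissible. A *block* is a nonempty family $b\subseteq Y$ whose union $u(b)$ is admissible.

**Algorithm BLOCK-LEARNER**

1. Issue an IMQ on every set of size at most $k$.
2. Partition $Y$ into blocks with one member each.
3. While there are more than $m$ blocks, reduce their number by the search of Lemma 2 below. If this search fails, use exhaustive search.
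4. Issue an EQ on the complex generated by the sets $u(b)$. Upon a counterexample, update $Y$ and return to step 2.

For each face $y$ of $K$, fix a facet $\pi(y)\supseteq y$, independently of $B$. Grouping $Y$ according to $\pi$ gives at most $m$ blocks, so step 3 can always be completed. Each hypothesis is consistent with all known labels. Hence every counterexample makes a new set of size at most $k$ known, and there are at most $(n+1)^k$ counterexamples.

Only the running time of step 3 is in question. We will use the following fact:

$$\text{if } y\in Y,\ \ y\subsetneq x\subseteq u,\ \text{ and $u$ is admissible, then $x$ is blind.}\tag{1}$$

Indeed, $x$ has been queried, but it is neither a known face nor a known non-face.

Given a partition of $Y$ into blocks, we assign an *owner* $z(y)$ to each member $y$ of each block $b$. The owner is a facet of $K$ with $y\subseteq z(y)\subseteq u(b)$ if such a facet exists, and it is $\pi(y)$ otherwise. Let $\Gamma$ be the simple bipartite graph that joins each block to the owners of its members. We write $N(T)$ for the neighborhood of a set $T$ of blocks. Put $t_0=\lceil(k+1)\log n\rceil$ and $r_0=4(k+1)$.

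**Lemma 1.** *There is a constant $\varepsilon_k>0$ such that, for $p\le\varepsilon_k/\sqrt n$, the following holds with probability $1-O(1/n)$ over $B$. After any sequence of counterexamples, every partition of $Y$ into more than $m$ blocks contains a set $T$ of blocks such that*

1. *$|N(T)|+1=|T|\le t_0$, and*
2. *$\Gamma[T\cup N(T)]$ becomes a forest after the deletion of at most $r_0$ blocks.*

*Proof.* There are more blocks than facets. Let $T$ be inclusion-minimal with $|N(T)|<|T|$. Minimality implies that $|N(T)|=|T|-1$, that $\Gamma[T\cup N(T)]$ is connected, and that every facet in $N(T)$ has at least two neighbors in $T$. Such a facet contains two members of the antichain $Y$, so it is blind by (1).

*Exploring $T$.* Run a breadth-first search in $\Gamma[T\cup N(T)]$ from some block, and let $b_1,b_2,\ldots$ be the blocks in order of discovery. Put $u_i=u(b_i)$. Let $N_i$ be the set of neighbors of $b_i$ that are adjacent to no earlier block.

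For $i\ge2$, the block $b_i$ is discovered from a facet $z_i=z(y_i)$ with $y_i\in b_i$. Define

$$s_i=\begin{cases}z_i&\text{if }z_i\subseteq u_i,\\ y_i&\text{otherwise.}\end{cases}$$

Every $x$ with $s_i\subsetneq x\subseteq u_i$ is blind by (1). Moreover, $x$ is not a facet. In the first case it strictly contains a facet. In the second case, by the definition of owners, no facet lies between $y_i$ and $u_i$.

Call a vertex *old* at step $i$ if it lies in $u_l$ or in a member of $N_l$ for some $l<i$, and *new* otherwise. Call step $i\ge2$ *regular* if all vertices of $u_i\setminus s_i$ are new.

We claim that in a regular step, $z_i$ is the only neighbor of $b_i$ in $N_1\cup\dots\cup N_{i-1}$. Suppose that the owner of $y\in b_i$ lies in this union. Then $y$ consists of old vertices, so $y\subseteq s_i$. If $s_i=y_i$, then $y=y_i$. If $s_i=z_i$, then $y\subseteq z_i\subseteq u_i$, and hence $z(y)\subseteq u_i$. Since $z(y)$ consists of old vertices, we get $z(y)\subseteq z_i$ and therefore $z(y)=z_i$. This proves the claim.

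In the order $b_1,N_1,b_2,N_2,\ldots$, every facet and every regular block thus has exactly one earlier neighbor. Deleting the irregular blocks leaves a forest.

*Records.* Let $t=\min(|T|,t_0)$. The *record* of the search consists of $(u_1,N_1)$ and the tuples $(z_i,s_i,u_i,N_i)$ for $2\le i\le t$. If $T$ violates the assertion, then $t=t_0$ or the record has more than $r_0$ irregular steps. The record requires the following sets to be blind:

- the facets in $N_1\cup\dots\cup N_t$, of which there are at least $t-1$ by the minimality of $T$;
- for each $i\ge2$, the sets $x$ with $s_i\subsetneq x\subseteq u_i$ that contain a vertex that is new at step $i$.

These sets are all distinct, because those of the second kind are not facets and contain a vertex not seen in earlier steps. If $u_i$ has $j$ new vertices, a regular step contributes $2^j-1\ge 2j-1$ sets of the second kind. An irregular step contributes at least $2(2^j-1)\ge2j$.

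*The union bound.* We sum over all records with these properties. We may assume $p=\varepsilon_k/\sqrt n$ with $\varepsilon_k\le1$.

There are at most $(n+1)^k$ choices for $u_1$. Every member of $N_i$ is a subset of $u_i$ or the image of such a subset under $\pi$. So, given $u_i$, there are $O(1)$ choices for $N_i$. The positions of $z_2,\ldots,z_t$ in the order of discovery form a nondecreasing sequence of numbers of size $O(t)$, for which there are $2^{O(t)}$ choices. Given $z_i$, there are at most $2^k$ choices for $s_i$.

It remains to choose $u_i$. We weight each choice by the probability that its sets of the second kind are blind. The total weight of a regular step is at most

$$1+\sum_{j=1}^k n^jp^{2j-1}\le(k+1)np .$$

There are $O(\log n)$ old vertices, so the total weight of an irregular step is at most

$$O(\log^k n)\sum_{j=0}^k n^jp^{2j}\le np\cdot n^{-1/4}.$$

The facets contribute a further factor of at most $p^{t-1}$. Hence there is a constant $\lambda\ge1$, depending only on $k$, such that a record of length $t$ with at least $r$ irregular steps occurs with probability at most

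$$(n+1)^k\lambda^t(np^2)^{t-1}n^{-r/4}.$$

With $\varepsilon_k=(2\lambda)^{-1/2}$, this equals $\lambda(n+1)^k2^{1-t}n^{-r/4}$. The bound for $(t,r)=(t_0,0)$ is $O(1/n)$, and so is the sum over $t\le t_0$ for $r=r_0$. ∎

The learner does not know $\Gamma$, but it can search for subgraphs of the right shape. We use the following theorem of Alon, Yuster and Zwick [2]. If an $h$-node graph of constant treewidth $w$ occurs as a subgraph of a $g$-node graph, then a copy can be found in time $2^{O(h)}g^{w+1}\log g$. Their dynamic program applies unchanged when the copy must respect node labels.

**Lemma 2.** *If a partition contains a set $T$ as in Lemma 1, then a partition with fewer blocks can be found in polynomial time.*

*Proof.* Form a graph with three kinds of nodes: the blocks, the members of $Y$, and the admissible sets. Join each $y\in Y$ to its block and to all admissible sets containing it. Label every node by its kind, and every block also by its number of members.

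Consider the bipartite multigraphs with $t\le t_0$ block nodes, each of degree at most $2^k$, and $t-1$ set nodes. Keep those whose underlying simple graph becomes a forest after deleting at most $r_0$ block nodes. A *template* arises from such a multigraph by labeling each block node with its degree and subdividing each edge by a $Y$-node.

There are $2^{O(t_0)}$ unlabeled forests on at most $2t_0$ nodes. Edge multiplicities and the deleted nodes contribute another factor $2^{O(t_0)}$. So the templates can be listed in polynomial time. Each has $O(\log n)$ nodes and treewidth at most $r_0+2$, and we can search for all of them.

The blocks of $T$, their members and the owners of these members form a copy of a template. Conversely, any copy exhibits $t$ blocks all of whose members lie in $t-1$ admissible sets. Regrouping these members saves a block. ∎

The two lemmas prove the main result of this section.

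**Theorem 1.** *For every fixed $k$ and every $p\le\varepsilon_k/\sqrt n$, BLOCK-LEARNER learns $\mathrm{MDNF}^k_{m,n}$ with hypotheses from this class. It runs in polynomial time with probability $1-O(1/n)$, even against an off-line adversary.*

The number of queries is polynomial for every $p$. For $k\le2$, step 3 can be carried out by maximum matching, so every $p$ is tolerated. A phase transition must therefore be computational, and it needs $k\ge3$.

## 4 Inherent Vulnerability Above the Threshold

The problem SIVP asks for $r$ linearly independent vectors in a given $r$-dimensional lattice such that the longest is as short as possible. Its hardness within all polynomial factors is a standard assumption of lattice cryptography.

**Theorem 2.** *Let $p(n)\ge1200/\sqrt n$ for all large $n$. Suppose that some learner for $\mathrm{MDNF}^3_{m,n}$, with hypotheses from $\mathrm{MDNF}_{m,n}$, tolerates $p$.*

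1. *If it does so against on-line adversaries, then SIVP can be approximated within a polynomial factor, in every lattice, in randomized polynomial time.*
2. *If it does so against off-line adversaries, then $\mathrm{NP}=\mathrm{RP}$.*

We first design targets for which the bound on the number of terms enforces a system of linear equations. We then show that a large structure with several tilings can be hidden among the blind spots.

### 4.1 The Targets

A *triple system* consists of a set $I$ of points and a list $J$ of ordered triples $j=(j_0,j_1,j_2)$ of distinct points. Its *size* is $|I|+|J|$. Let $\gamma=1/400$, and fix a system of size at most $n^\gamma$ with incidence matrix $A\in\{0,1\}^{I\times J}$.

Reserve the following disjoint parts of $[n]$:

- a vertex $\infty$;
- *rim classes* $U_a,V_a$ for $a\in\{0,1,2,3\}$, each of size $\lfloor n/10\rfloor$;
- *hub classes* $G_{j,0},G_{j,1},G_{j,2}$ for $j\in J$ and $C_i,D_i$ for $i\in I$, each of size $\lfloor n^{1-\gamma}/20\rfloor$.

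Each hub $h$ outside the classes $D_i$ has a color, a region and a set $\Lambda(h)$, as follows. Here $a+1$ is taken modulo 3.

| hub $h$ | color | region | $\Lambda(h)$ |
|---|---|---|---|
| $h\in G_{j,a}$ | $a$ | $j_a$ | $U_a\cup G_{j,a+1}\cup C_{j_a}$ |
| $h\in C_i$ | $3$ | $i$ | $U_3\cup D_i\cup\bigcup_{(j,a):\,j_a=i}G_{j,a}$ |

Let $h$ have color $a$, and let $u\in\Lambda(h)$ and $v\in V_a$. We call $\{h,u\}$ a *light slot* and $\{h,v\}$ a *heavy slot*, both in the region of $h$. A slot between $G_{j,a}$ and $C_{j_a}$ is defined twice, with the same region.

We call $\{h,u,v\}$ a *plain tile*. Its third pair $\{u,v\}$ is not a slot, because $u$ is not a hub of color $a$. A *core tile of type $j$* has one vertex in each of $G_{j,0},G_{j,1},G_{j,2}$. It contains one light slot in each of the regions $j_0,j_1,j_2$. Give light slots weight $1/3$ and heavy slots weight $2/3$, so that the slots of every tile have total weight 1.

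A *packing* is a set $F$ of tiles no two of which share a slot. Let $\sigma(F)$ be the set of its slots, and let $x(F)\in\mathbb Z^J$ count its core tiles by type. Then $|F|$ is the weight of $\sigma(F)$. Furthermore, $(Ax(F))_i$ is the number of light slots minus the number of heavy slots of $\sigma(F)$ in region $i$. Consequently,

$$\sigma(F')=\sigma(F)\quad\Longrightarrow\quad Ax(F')=Ax(F).\tag{2}$$

A *pad* is a set $e\cup\{\infty\}$, where $e\subseteq[n]\setminus\{\infty\}$ is a pair that is not a slot. Our target $K_F$ has the pads and the tiles of $F$ as its facets, and the learner is given their number as $m$. The set $\sigma(F)$ determines $m$ and the labels of all non-tiles.

Call a hypothesis *close* if it agrees with $K_F$ on all non-tiles. A hypothesis that is not close errs on a non-tile of size at most 4.

**Lemma 3.** *A close hypothesis has at least $m$ facets. If it has exactly $m$, then it equals $K_{F'}$ for a packing $F'$ with $\sigma(F')=\sigma(F)$.*

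*Proof.* Its facets are the pads, some tiles with all their slots in $\sigma(F)$, and those slots of $\sigma(F)$ that lie in none of these tiles. The facets other than pads cover $\sigma(F)$, which has weight $|F|$. A tile covers weight 1, and a single slot covers less. Hence at least $|F|$ such facets are needed. Equality forces all of them to be tiles, with no slot covered twice. ∎

### 4.2 Hiding a Pattern Among the Blind Spots

Let $R$ contain each tile independently with probability $1/n$. Let $F(R)$ be the packing formed by those tiles of $R$ that share no slot with another tile of $R$. The *real distribution* is that of the independent pair $(R,B)$.

A *lift* is a triple system $(I',J')$ of size at most $n^\gamma$, in which every point lies in at most three triples, together with maps $I'\to I$ and $J'\to J$ that preserve ordered triples. An *exact cover* is a set $E\subseteq J'$ that contains each point of $I'$ exactly once.

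We associate a set $P$ of triangles, the *pattern*, with a lift. It has hubs $g_{j,0},g_{j,1},g_{j,2}$ for $j\in J'$ and $c_i,d_i$ for $i\in I'$. Let $L=2\lceil\log n\rceil$. A *fan about $h$ from $w_0$ to $w_L$* consists of the triangles $\{h,w_{t-1},w_t\}$, numbered $t=1,\ldots,L$. Here $w_1,\ldots,w_{L-1}$ are rim vertices that occur in no other fan. For each $j\in J'$, the pattern contains the core triangle $\{g_{j,0},g_{j,1},g_{j,2}\}$ and, for each $a\in\{0,1,2\}$ and $i=j_a$,

- a fan about $g_{j,a}$ from $g_{j,a+1}$ to $c_i$, and
- a fan about $c_i$ from $g_{j,a}$ to $d_i$.

An *embedding* $\phi$ maps the vertices of $P$ injectively into $[n]$. It sends the hubs $g,c,d$ into the classes $G,C,D$ prescribed by the lift. In a fan about a hub of color $a$, it sends the rim vertex $w_t$ into $V_a$ for odd $t$ and into $U_a$ for even $t$. All triangles then become tiles. Their slots are the images of the pairs $\{h,w_t\}$, $0\le t\le L$, which we call the slots of $P$.

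An exact cover $E$ determines a set $M=M_E\subseteq P$. For $j\in E$, take the core triangle and the even triangles of its six fans. For $j\notin E$, take the odd triangles of its six fans. The even triangles of a fan cover all its slots except the first, and the odd ones cover all except the last. It follows that every slot of $P$ lies in exactly one triangle of $M$. For the slots $\{c_i,d_i\}$, this is the exactness of $E$.

Let $\mathcal E_\phi$ be the event that $\phi(P)\subseteq B$ and that the tiles of $R$ containing a slot of $\phi(P)$ are exactly those of $\phi(M)$. The *planted distribution for $E$* chooses $\phi$ uniformly and then conditions the real distribution on $\mathcal E_\phi$.

Equivalently, draw $\phi$ and a real pair $(R_0,B_0)$. Let $R_\phi$ consist of the tiles of $R_0$ that contain no slot of $\phi(P)$, and put

$$R=R_\phi\cup\phi(M),\qquad B=B_0\cup\phi(P).\tag{3}$$

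Then $F(R)=F(R_\phi)\cup\phi(M)$. In this experiment, *the number $m$, the family $B$, and the labels of all sets outside $\phi(P)$ do not depend on $E$.*

**Lemma 4.** *If $p\ge1200/\sqrt n$, then the real and the planted distribution of $(R,B)$ have total variation distance $o(1)$, uniformly over the system, the lift and $E$.*

*Proof.* The likelihood ratio is $Z=\mathbb E_\phi[\mathbf 1_{\mathcal E_\phi}/\Pr[\mathcal E_\phi]]$. The distance is at most $\frac12(\mathbb E[Z^2]-1)^{1/2}$, where

$$\mathbb E[Z^2]=\mathbb E_{\phi,\psi}\,\frac{\Pr[\mathcal E_\phi\cap\mathcal E_\psi]}{\Pr[\mathcal E_\phi]\Pr[\mathcal E_\psi]}$$

for independent embeddings $\phi,\psi$. Put $S=n^{2\gamma}=n^{1/200}$. The pattern has at most $S$ vertices and at most $S$ slots.

*Step 1: the cost of an overlap.* Both events prescribe the values of independent bits. The quotient above is zero if the prescriptions conflict. Otherwise it is the inverse probability of the common prescriptions.

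Assume there is no conflict, and let $X=\{z\in P:\phi(z)\in\psi(P)\}$. Both events require $|X|$ common tiles to be blind and at most $|X\cap M|$ common tiles to belong to $R$. A tile that both exclude from $R$ contains a slot of $\phi(P)$ and a slot of $\psi(P)$. At most $S^2$ tiles do so with two different slots, and each common slot accounts for at most $n$ more.

A common slot lies in a tile of $\phi(M)$. Since there is no conflict, this tile also belongs to $\psi(M)$. So there are at most $3|X\cap M|$ common slots. Using $(1-1/n)^{-n}\le3$, we obtain

$$\mathbb E[Z^2]\le3^{S^2/n}\sum_{X\subseteq P}\Pr[\phi(X)\subseteq\psi(P)]\;p^{-|X|}(27n)^{|X\cap M|}.\tag{4}$$

The first factor is $1+o(1)$, and $X=\emptyset$ contributes 1 to the sum. We show that the other terms add up to $o(1)$.

*Step 2: runs.* Fix $\psi$ and $X$. A *run* is a maximal sequence of consecutive triangles of $X$ in one fan. Different runs have no rim vertex in common. Suppose that a run has $t$ triangles, that $t'$ of them are in $M$, and that $e\in\{0,1,2\}$ of them are end triangles of the fan. Then it has $t+1-e\ge1$ rim vertices.

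Expose $\phi$ first on the hubs of $X$ and then along the runs. Each hub hits a vertex of $\psi(P)$ with conditional probability at most $S^2/n$. For the first rim vertex of a run, this probability is at most $11S/n$. Each further rim vertex has at most two possible images, because a rim vertex of $\psi(P)$ lies in only two tiles of $\psi(P)$. It therefore succeeds with probability at most $22/n$.

Since $22\cdot27\le600$, the run contributes to the term of $X$ in (4) a factor of at most

$$S\Big(\frac{22}n\Big)^{t+1-e}\Big(\frac{\sqrt n}{1200}\Big)^t(27n)^{t'}\le22S\,2^{-t}\,n^{e-1+t'-t/2}.$$

Membership in $M$ alternates along a fan, so $t'\le(t+1)/2$. There are three cases.

- If $e=0$, the factor is at most $22S/\sqrt n$.
- If $e=2$, then $t=L$ and $t'=L/2$, and the factor is at most $22S/n$.
- If $e=1$, the factor is at most $22S\,2^{-t}\sqrt n$ when the end triangle is in $M$, and at most $22S\,2^{-t}$ otherwise.

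*Step 3: fixing the hubs.* Fix a nonempty set $W$ of hubs of $P$, and sum over all $X$ whose set of hubs is $W$. Only fans about members of $W$ can meet $X$, and there are at most $3|W|$ of these.

In one fan, the choices of runs with $e\ne1$ contribute at most $(1+22S/\sqrt n)^{L^2}\le2$. An end of the fan contributes at most $23S\sqrt n$ if its triangle is in $M$ and has both its hubs in $W$. Otherwise it contributes at most $23S$. Apart from the factors $\sqrt n$, a fan thus contributes at most $S^3$.

A core triangle inside $W$ contributes at most $1+27n/p\le n^{3/2}$ if it is in $M$, and at most $1+1/p\le n^{1/2}$ otherwise.

The sum for $W$ is therefore at most $(S^{11}/n)^{|W|}n^{\alpha}$, where $\alpha$ is the total of the following amounts:

- $1/2$ for each slot inside $W$ whose triangle in $M$ belongs to a fan;
- $3/2$ for each core triangle inside $W$ that is in $M$;
- $1/2$ for each core triangle inside $W$ that is not in $M$.

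Charge the amount of a slot $\{c_i,d_i\}$ to $d_i$. Split every other amount equally among the hubs involved. Then $d_i$ receives at most $1/2$, and $c_i$ receives at most $3/4$.

A hub $g_{j,a}$ lies in three slots that join hubs, two of them in its core triangle. If this triangle is in $M$, those two slots cost nothing, and the hub receives at most $1/2+1/4$. Otherwise it receives at most $3/4+1/6=11/12$. Hence $\alpha\le\frac{11}{12}|W|$.

Summing over all nonempty $W$ gives at most $(1+S^{11}n^{-1/12})^S-1$. This is $o(1)$, because $S^{12}=n^{0.06}=o(n^{1/12})$. ∎

### 4.3 On-line Adversaries

**Lemma 5.** *Under the assumption of Theorem 2(1), there is a randomized algorithm with running time polynomial in $n$ and the following property. Suppose it is given a triple system of size at most $n^\gamma$ such that $Av=0$ for some integer vector $v$ with $0<\|v\|_1\le n^\gamma/3$. Then, with probability at least $1/3$, it finds an integer vector $v'$ with $Av'=0$ and $0<\|v'\|_\infty\le n^3$.*

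*Proof.* Draw $R$, put $F=F(R)$, and run the learner on $K_F$ up to its time bound, flipping the coins of the oracle as needed. As long as the hypothesis is not close, return the first non-tile of size at most 4 on which it errs. This adversary ignores $B$ and is therefore on-line.

Stop at the first close hypothesis. By Lemma 3, it has the form $K_{F'}$ with $\sigma(F')=\sigma(F)$. Output $v'=x(F')-x(F)$. Then $Av'=0$ by (2), and $\|v'\|_\infty\le n^3$. The target itself is close, so there is an output with probability at least $9/10$.

It remains to bound the probability of the output 0. For the analysis only, build a lift from $v$. Take $|v_j|$ copies of each triple $j$, with the sign of $v_j$. Each point $i$ lies in equally many positive and negative copies. Pair these up, and give each pair its own copy of $i$. The resulting lift has size $\frac52\|v\|_1\le n^\gamma$. Its positive triples form an exact cover $E_+$, and its negative triples form an exact cover $E_-$.

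Generate both planted distributions by (3), with the same $\phi,R_0,B_0$ and the same coins for the learner. The two packings $F_+,F_-$ differ only in blind tiles and have the same slots. The two runs of the learner are therefore identical up to and including the first close hypothesis.

But $x(F_+)-x(F_-)=v\ne0$, so at most one of the two runs outputs 0. By Lemma 4, the real experiment outputs 0 with probability at most $1/2+o(1)$. The success probability is at least $2/5-o(1)$. ∎

We use the following theorem of Micciancio and Regev [12], which sharpens [1]. Let $N,\beta,Q$ be polynomially bounded in $r$, with $Q\ge r^2N\beta$. Suppose that a polynomial-time algorithm, given a uniformly random $H\in\mathbb Z_Q^{r\times N}$, finds with non-negligible probability an integer vector $\xi$ with

$$H\xi\equiv0\pmod Q,\qquad 0<\|\xi\|_2\le\beta .$$

Then SIVP in dimension $r$ can be approximated within a polynomial factor in randomized polynomial time.

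*Proof of Theorem 2(1).* Put $n=r^{1600}$, so that $n^\gamma=r^4$. Let $\beta=n^4$, $\ell=\lceil5\log n\rceil$, $Q=2^\ell$ and $N=r\ell+1$. We may assume that $H$ has no zero column, since otherwise a unit vector is a solution.

Let $H^{(t)}_{ij}$ be bit $t$ of $H_{ij}$. With carries $\kappa_{i,1},\ldots,\kappa_{i,\ell}$ as further unknowns and $\kappa_{i,0}=0$, consider the equations

$$\sum_jH^{(t)}_{ij}\xi_j+\kappa_{i,t}-\kappa_{i,t+1}-\kappa_{i,t+1}=0\qquad(1\le i\le r,\ 0\le t<\ell).\tag{5}$$

An integer vector $\xi$ extends to an integer solution exactly when $H\xi\equiv0\pmod Q$. The carries are then unique and have absolute value at most $\|\xi\|_1$. Since $2^N>Q^r$, the pigeonhole principle gives a solution with $0\ne\xi\in\{0,\pm1\}^N$.

We turn (5) into a triple system. Add the negation of every equation, so that each unknown occurs equally often with each sign. Arrange the occurrences of each unknown in a cycle with alternating signs, where a cycle of length two has two edges. Create a point for every equation and a point for every cycle edge. Each occurrence becomes a triple, consisting of its equation and its two cycle edges.

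In a kernel vector of this system, the edge points force all occurrences of an unknown to carry a common value multiplied by their signs. The equation points then express (5). So the integer kernel vectors correspond to the integer solutions of (5).

The system has size $O(r^2\log^2r)$, and the pigeonhole solution gives a kernel vector with $\|v\|_1=O(r^3\log^3r)$. Lemma 5 applies and yields, with probability at least $1/3$, a nonzero solution of (5) with entries of absolute value at most $n^3$. Its part $\xi$ is nonzero, because $\xi=0$ forces all carries to vanish. Finally, $\|\xi\|_2\le\sqrt N n^3\le\beta$. ∎

The hardness survives a considerable allowance of extra terms.

**Corollary 1.** *For every $\eta>0$ there is a $k$ with the following property. If a learner for $\mathrm{MDNF}^k_{m,n}$ tolerates some $p\ge1700/\sqrt n$ against on-line adversaries, using monotone DNF hypotheses with up to $m+m^{1-\eta}$ terms, then the conclusion of Theorem 2(1) holds.*

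*Proof.* Choose $s\ge1$ with $(s+3)(1-\eta)<s$, and put $k=s+3$. Add $n$ *tag* vertices and a vertex $\infty'$ to $[n]$. Note that $p(2n+1)\ge1200/\sqrt n$. For each $s$-set $\tau$ of tags, draw an independent copy $F_\tau$ of $F(R)$. The target has the facets

- $\tau\cup z$, for all $\tau$ and all facets $z$ of $K_{F_\tau}$, and
- $\tau'\cup z\cup\{\infty'\}$, for all $(s-1)$-sets $\tau'$ of tags and all 3-sets $z\subseteq[n]$.

The sets $\sigma(F_\tau)$ determine $m$ and all labels, except those of the unions of some $\tau$ with a tile. Return the first counterexample of size at most $k+1$ that is not such a union, until a hypothesis $K'$ admits none.

Then $K'$ has all facets of the second kind. For each $\tau$, the complex $K'_\tau=\{z\subseteq[n]:\tau\cup z\in K'\}$ is close to $K_{F_\tau}$. By Lemma 3, no $K'_\tau$ has fewer facets than $K_{F_\tau}$. Hence at most $m^{1-\eta}=o(n^s)$ of them have more.

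For a uniformly random $\tau$, the equality case of Lemma 3 thus applies with probability $1-o(1)$. In that case $K'_\tau=K_{F'}$, and we output $x(F')-x(F_\tau)$. The coupling of Lemma 5, applied within the copy $\tau$, bounds the probability of the output 0 by $1/2+o(1)$. So Lemma 5 remains valid, and the rest of the proof is unchanged. ∎

### 4.4 Off-line Adversaries

*Proof of Theorem 2(2).* It is NP-complete to decide whether a triple system has an exact cover, even if every point lies in at most three triples [8, Problem SP2]. Given such a system, choose a sufficiently large, polynomially bounded $n$ such that its size is at most $n^\gamma$. Regard the system as a lift of itself.

Draw $\phi,R_0,B_0$ as in (3). Without knowing an exact cover, we can compute $m$, the blind spots, and the labels of all sets outside $\phi(P)$. Run the learner with these data up to its time bound. Answer each EQ by the first counterexample of size at most 4 outside $\phi(P)$. If there is none, stop and read off the triples whose core tiles in $\phi(P)$ belong to the hypothesis. Accept if these triples form an exact cover, and reject in all other cases. This algorithm never accepts wrongly.

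Now suppose that an exact cover $E$ exists. Consider the following off-line adversary, which need not be efficient. It draws $R$ and commits to the target $K_{F(R)}$. After seeing $B$, it draws $\phi$ from the planted distribution for $E$ conditioned on $(R,B)$, or arbitrarily if this pair has planted probability zero. It then chooses counterexamples by the rule above whenever possible.

Against this adversary, with probability at least $9/10$, the learner reaches within its time bound a hypothesis that is correct outside $\phi(P)$. By Lemma 4, the joint distribution of $(R,B,\phi)$ is within $o(1)$ of the planted one, which is what our algorithm simulates. So the algorithm reaches such a hypothesis with probability at least $9/10-o(1)$.

By Lemma 3, this hypothesis is some $K_{F'}$ with $\sigma(F')=\sigma(F(R))$, and $F'$ agrees with $F(R)$ outside $\phi(P)$. Now (2) gives

$$Ax(F'\cap\phi(P))=Ax(\phi(M_E))=(1,\ldots,1)^{\mathsf T}.$$

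The triples that are read off therefore form an exact cover, and the algorithm accepts. ∎

## 5 Open Problems

For the unrestricted class $\mathrm{MDNF}_{m,n}$, Theorem 2 bounds the critical fraction by $O(1/\sqrt n)$, but we have no matching algorithm. Do shorter terms lower the threshold? We also do not know whether Theorem 1 holds with expected polynomial time, or whether the lattice assumption for on-line adversaries can be weakened to $\mathrm{NP}\ne\mathrm{RP}$.
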